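# Shrinking the Wasserstein Robustness Radius with Mixup: Sharp Transport Inequalities for Every Bounded Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust optimization (W-DRO) is attractive because its training objective can bound the population risk from above. For quadratic transport cost, known guarantees at radius $n^{-1/2}$ rest on regularity assumptions such as Talagrand's inequality, which separated classes violate. DRO-Augment applies W-DRO to Mixup samples, and we ask whether mixing changes the radius that is needed. We show that Mixup creates the missing inequality. For $\alpha<2$, the $\mathrm{Beta}(\alpha,\alpha)$ Mixup distribution of every bounded data distribution satisfies Talagrand's inequality with a dimension-free constant. This fails for $\alpha\ge2$. The smallest distribution-free radius that certifies the population Mixup risk is of order $n^{-1/2}$ for $\alpha<2$, $\sqrt{\log n/n}$ for $\alpha=2$, and $n^{-1/4-1/(2\alpha)}$ for $\alpha>2$, against $n^{-1/4}$ without mixing. More generally, we determine the optimal transport inequality and the optimal radius, up to absolute constants, for every symmetric mixing law and every finite Wasserstein order. Finally, the quadratic gradient penalty on mixed data controls the generalization gap without any Hessian bound exactly when $\alpha<2$.

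## 1 Introduction

Data augmentation and robust optimization are two common ways to make a predictor reliable away from its training points. Mixup (Zhang et al., 2018) is of the first kind. It trains on random convex combinations of pairs of examples, with weights drawn from $\mathrm{Beta}(\alpha,\alpha)$. Its theory often proceeds by expanding the mixed loss into the ordinary loss and a regularizer (Zhang et al., 2021; Carratino et al., 2022).

W-DRO is of the second kind. For a loss $g$, a centre $\nu$ and a radius $\rho$, its objective is
$$D_{\nu,\rho}(g)=\sup_{Q:\,W_p(Q,\nu)\le\rho}\mathbb E_Q[g].\tag{P}$$
A basic question is how large $\rho$ must be for (P) to exceed the population risk with high probability. Placing the population distribution inside the ball requires a radius of order $n^{-1/d}$ in high dimension (Mohajerin Esfahani and Kuhn, 2018). For $p=2$, Gao (2023) reaches order $n^{-1/2}$, with a remainder term, for losses with Lipschitz gradients. He assumes that the data distribution $P$ satisfies the inequality of Talagrand (1996),
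$$W_2^2(Q,P)\le\tau\,\mathrm{KL}(Q\|P)\quad\text{for all }Q.\tag{T}$$
Azizian et al. (2023) obtain guarantees without remainder under smoothness and structural conditions on the losses. Le and Malick (2025) allow nonsmooth losses, with a transport budget $\rho^p$ of order $n^{-1/2}$, that is, a radius of order $n^{-1/(2p)}$.

Assumption (T) is restrictive in classification, since it fails whenever the support splits into two separated pieces. Adding Gaussian noise of variance $\sigma^2$ to bounded data restores it, but with a constant exponential in $\sigma^{-2}$ (Bardet et al., 2018; Chen et al., 2021). Chafaï and Malrieu (2010) study related inequalities for mixtures.

DRO-Augment (Hu et al., 2025) combines the two approaches. It centres (P) at Mixup samples and replaces the supremum by the gradient penalty of Gao et al. (2024), an approximation invoked at $\rho=O(n^{-1/2})$. Its generalization bound concerns the population Mixup distribution, constrains the Hessians of the networks, and does not depend on the mixing strength. This leaves a natural question open. *Is a radius of order $n^{-1/2}$ enough on mixed data, and does the answer depend on how the data are mixed?*

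We answer this question with no assumption on the data beyond boundedness. Our contributions are as follows.

1. We prove a transport inequality for the Mixup distribution of an arbitrary data distribution. It is optimal up to an absolute constant for every symmetric mixing law and every $p<\infty$. For Beta mixing, (T) holds for all data distributions if and only if $\alpha<2$.
2. We determine the smallest distribution-free radius at which (P) bounds the population Mixup risk. The guarantee has no remainder and allows discontinuous losses. The matching lower bound holds for every choice of centre that does not depend on the loss.
3. We show that the quadratic gradient penalty bounds both the mixed and the clean generalization gap, with no curvature assumption, if and only if $\alpha<2$. For $\alpha=1$ we find the exact constant in the underlying Poincaré inequality.

## 2 Method

Let $\mathcal Z\subset\mathbb R^d$ be compact and convex, with diameter $\Delta>0$ in an arbitrary norm. Its points are input–label pairs $z=(x,y)$, and the supremum in (P) is over probability measures on $\mathcal Z$. Fix $1\le p<\infty$ and let $1/p+1/q=1$. A *loss* is any bounded Borel function $g$ on $\mathcal Z$, for example $g(z)=\ell(f(x),y)$. We observe $n\ge2$ independent samples $Z_1,\dots,Z_n$ from an arbitrary distribution $P$ on $\mathcal Z$, with empirical measure $P_n$. We write $\nu g=\int g\,d\nu$; other notation is in Appendix A.

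A *mixing law* is a probability measure $\beta$ on $[0,1]$ that is invariant under $\lambda\mapsto1-\lambda$. For independent $Z,Z'\sim P$ and $\Lambda\sim\beta$, put
$$\mu=\mathrm{Mix}(P)=\mathrm{Law}\big(\Lambda Z+(1-\Lambda)Z'\big).$$
The law $\beta=(\delta_0+\delta_1)/2$ means no mixing, and gives $\mu=P$. With $m=\lfloor n/2\rfloor$ and independent weights $\Lambda_i\sim\beta$, we consider two centres:
$$\hat\mu_{\rm dis}=\frac1m\sum_{i=1}^m\delta_{\Lambda_iZ_{2i-1}+(1-\Lambda_i)Z_{2i}},\qquad \hat\mu_{\rm all}=\mathrm{Mix}(P_n).$$
The first uses disjoint pairs, as in the analysis of Hu et al. The second is the distribution seen by training that redraws pairs and weights at every step.

The mixing law enters our results through one function. Let $\xi$ be the quantile function of $\beta$, extended by $\xi(u)=0$ for $u\le0$ and $\xi(u)=1$ for $u>1$. Define
$$\Omega(\delta)=\Big(\int_{\mathbb R}|\xi(u+\delta)-\xi(u)|^p\,du\Big)^{1/p},\qquad \psi(r)=\sup_{0<\delta\le1}\min\{1,r/\delta^2\}^{1/p}\,\Omega(\delta).\tag{1}$$
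Thus $\Omega(\delta)$ measures the cost of passing mass $\delta$ through a mixed segment of unit length, by shifting the mass that already lies on it.

The main idea is that any two Mixup segments are joined by a third. We represent a change of density by transport along random paths of three segments, which reduces the problem to one dimension. Routing along paths is familiar from spectral gap estimates (Diaconis and Stroock, 1991) and from the segment inequality of Cheeger and Colding (1996). Quantile methods for transport on the line are developed by Bobkov and Ledoux (2019). What is special to Mixup is that each segment of the path, after averaging, carries exactly the measure $\mu$. No assumption on $P$ is therefore needed to control congestion.

## 3 Results

### 3.1 A Transport Inequality for Mixup

**Theorem 3.1.** *For every mixing law, every $P$ and every $Q\ll\mu$,*
$$W_p(Q,\mu)\le62\,\Delta\,\psi\big(H^2(Q,\mu)\big)\le62\,\Delta\,\psi\big(\mathrm{KL}(Q\|\mu)\big).$$
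*Conversely, for every $r>0$ there are a two-point distribution $P$ and a distribution $Q$ with $\mathrm{KL}(Q\|\mu)\le r$ and $W_p(Q,\mu)>\Delta\psi(r)/150$.*

Here $H$ is the Hellinger distance. The numerical constants are not optimized, but they do not depend on the dimension, the norm, $p$ or $\beta$. All proofs are in Appendices C and D.

### 3.2 Mixing Strength–Radius Trade-off

The same function determines the radius of W-DRO.

**Theorem 3.2.** *Fix a mixing law and $t\ge2$.*

*(a) Let $\hat\mu$ be $\hat\mu_{\rm dis}$ or $\hat\mu_{\rm all}$, and let $\rho\ge1500\,\Delta\,\psi(t/n)$. For every $P$ and every loss $g$,*
$$\Pr\{\mu g\le D_{\hat\mu,\rho}(g)\}\ge1-e^{-t}.\tag{2}$$

*(b) Let $\hat\mu$ be any possibly randomized centre computed from $Z_1,\dots,Z_n$ without reference to the loss, and let $\rho\le\Delta\,\psi(t/n)/300$. Then (2) fails for some two-point distribution $P$ and some continuous loss $g$.*

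Let $b$ be the $\mathrm{Beta}(\alpha,\alpha)$ density and set $\kappa_\alpha=\int_0^1d\lambda/b(\lambda)$. Then $\kappa_\alpha=\mathrm B(\alpha,\alpha)\mathrm B(2-\alpha,2-\alpha)$ for $\alpha<2$, and $\kappa_\alpha=\infty$ otherwise. In particular $\kappa_1=1$.

**Corollary 3.3.** *Let $\beta=\mathrm{Beta}(\alpha,\alpha)$. For $0<r\le1$, with constants depending only on $p$ and $\alpha$,*
$$\psi(r)\asymp\begin{cases}r^{1/2}\log^{1/p}(e/r),&\alpha=q\text{ and }p\le2,\\[2pt] r^{\min\{\frac12,\ \frac1p,\ \frac1{2p}+\frac1{2\alpha}\}},&\text{otherwise.}\end{cases}$$
*If $\alpha<2$, every $\mathrm{Mix}(P)$ satisfies (T) with $\tau=62^2\kappa_\alpha\Delta^2$. If $\alpha\ge2$, there is a two-point $P$ for which $\mathrm{Mix}(P)$ satisfies (T) with no finite $\tau$.*

Without mixing, $\Omega(\delta)=\delta^{1/p}$ and $\psi(r)=r^{1/(2p)}$ for $r\le1$. So for $p\ge2$, uniform Mixup reduces the optimal radius from $n^{-1/(2p)}$ to $n^{-1/p}$. Table 1 summarizes the quadratic case.

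**Table 1.** The case $p=2$ at a fixed confidence level.

| Mixing law | Order of the optimal radius | (T) for every $P$ |
|---|---|---|
| None | $n^{-1/4}$ | No |
| Beta, $\alpha<2$ | $n^{-1/2}$ | Yes |
| Beta, $\alpha=2$ | $\sqrt{\log n/n}$ | No |
| Beta, $\alpha>2$ | $n^{-1/4-1/(2\alpha)}$ | No |

**Remark 3.4.** Uniform mixing minimizes $\psi$ among all mixing laws, up to a factor of two, for every $p$ and $r$. Indeed, $\xi(\cdot+\delta)-\xi$ has integral $\delta$ and is supported on an interval of length $1+\delta$. Hölder's inequality gives $\Omega(\delta)\ge\delta/2$ for $\delta\le1$, while the uniform law has $\Omega(\delta)\le\delta$. Of the two values used by Hu et al., $\alpha=1$ is thus optimal in this sense, and $\alpha=2$ is critical for $p=2$.

**Remark 3.5.** Suppose a class of losses has an $\varepsilon$-net of size $N$ in the supremum norm. Replace $t$ by $t+\log N$ in the radius. A union bound then gives $\mu g\le D_{\hat\mu,\rho}(g)+2\varepsilon$ for the whole class, and hence for a trained network, with probability at least $1-e^{-t}$. No derivative with respect to $z$ is involved.

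### 3.3 Variation Regularization Without Curvature Bounds

In practice (P) is replaced by a gradient penalty. For $p=2$ the objective is
$$R_n(g)=\hat\mu_{\rm all}\,g+\rho\,V_n(g),\qquad V_n(g)=\big(\hat\mu_{\rm all}\|\nabla g\|_*^2\big)^{1/2}.$$
On unmixed data, a loss can avoid this penalty by being flat near each sample. Hessian bounds rule that out. The next result shows that moderate mixing makes them unnecessary.

**Theorem 3.6.** *Let $\beta=\mathrm{Beta}(\alpha,\alpha)$.*

*(a) If $\alpha<2$, then for every $P$ and every $C^1$ function $g$,*
$$\max\{\mathrm{Var}_\mu(g),\mathrm{Var}_P(g)\}\le\tfrac12\kappa_\alpha\Delta^2\,\mu\|\nabla g\|_*^2.$$
*For $\alpha=1$, one has $\mathrm{Var}_\mu(g)\le(4\Delta^2/\pi^2)\,\mu\|\nabla g\|_*^2$, and $4/\pi^2$ is the best dimension-free constant.*

*(b) Let $\alpha<2$, $t\ge1$ and $\rho=5\Delta\sqrt{\kappa_\alpha t/n}$. For every $P$ and every $C^1$ loss with values in $[0,M]$, with probability at least $1-6e^{-t}$,*
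$$\max\{|\mu g-\hat\mu_{\rm all}g|,\ |Pg-P_ng|\}\le\rho\,V_n(g)+25Mt/n.$$
*In particular, $\mu g\le R_n(g)+25Mt/n$.*

*(c) Let $\alpha\ge2$. There is a two-point $P$ with the following property. For every sequence $\rho_n\ge0$ there are $C^1$ losses $g_n$ with values in $[0,1]$ such that $\rho_nV_n(g_n)\le1/n$ almost surely, while for large $n$ both $\mu g_n-\hat\mu_{\rm all}g_n$ and $Pg_n-P_ng_n$ exceed $1/(4\sqrt n)$ with probability at least $0.3$.*

At $\alpha=2$, W-DRO and its surrogate therefore behave differently. The former needs only an extra factor $\sqrt{\log n}$ in its radius. For the latter, no penalty weight gives a remainder of order $1/n$.

## 4 Conclusion and Discussion

Mixup supplies the geometric regularity that the theory of W-DRO usually assumes. The quantile function of the mixing law determines how much it supplies, and hence the optimal radius.

Two limits of scope should be noted. First, Theorem 3.2 certifies the risk under the population Mixup distribution. Part (b), applied without mixing, shows that no centre certifies the clean risk at a radius of smaller order than $n^{-1/(2p)}$. Theorem 3.6 does control the clean generalization gap.

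Second, transport and gradients act on the pair $(x,y)$, as in the general formulation of Hu et al. Their algorithm and generalization bound perturb only $x$. No general guarantee of the form (2) is possible under that restriction, since moving $x$ does not affect a loss that depends only on $y$. If pairs are mixed within a class, the label is constant along each segment, and our results apply to that class with input transport and input gradients. Mixing in a learned hidden representation remains to be studied.

## A Notations

The dual norm is $\|\cdot\|_*$, and $\Gamma_\#\nu$ is the image of $\nu$ under a map $\Gamma$. For $Q\ll\mu$, set $H^2(Q,\mu)=\mu(\sqrt{dQ/d\mu}-1)^2$. Total variation is $\mathrm{TV}(Q,Q')=\sup_E|Q(E)-Q'(E)|$.

For bounded $h$, put
$$h^c(z)=\sup_{z'\in\mathcal Z}\{h(z')-\|z-z'\|^p\}.$$
This function is bounded and Lipschitz on $\mathcal Z$, and $h^c\ge h$.

Let $\hat\mu_{\ne}$ be the average, over ordered pairs $i\ne j$, of the conditional law of $\Lambda Z_i+(1-\Lambda)Z_j$ given the sample. Then
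$$\hat\mu_{\rm all}=(1-1/n)\,\hat\mu_{\ne}+P_n/n,\qquad \mathbb E\hat\mu_{\ne}=\mathbb E\hat\mu_{\rm dis}=\mu.\tag{3}$$

## B Auxiliary Lemmas

**Lemma B.1** (Zhang, Yang and Gao, 2022, Theorem 1 and Proposition 2). *For every loss $g$, every centre $\nu$ and $\rho>0$,*
$$D_{\nu,\rho}(g)=\inf_{s>0}\frac{\rho^p+\nu[(sg)^c]}{s}.$$

**Lemma B.2** (Villani, 2003). *For probability measures $Q,Q'$ on $\mathcal Z$, we have $W_p^p(Q,Q')\le\Delta^p\,\mathrm{TV}(Q,Q')$. There are continuous $g,g'$ with $g(z)+g'(z')\le\|z-z'\|^p$ for all $z,z'$ and $Qg+Q'g'=W_p^p(Q,Q')$. On the line, $W_p$ is the $L^p(0,1)$ distance between quantile functions.*

**Lemma B.3** (Tsybakov, 2009, Chapter 2). *We have $H^2\le\mathrm{KL}\le\chi^2$. For every event $E$, the Bretagnolle–Huber inequality $Q(E)+Q'(E^{\mathsf c})\ge\frac12e^{-\mathrm{KL}(Q'\|Q)}$ holds.*

**Lemma B.4** (Hoeffding, 1963, Section 5; Boucheron et al., 2013, Chapter 2). *Let $\hat\mu$ be $\hat\mu_{\rm dis}$ or $\hat\mu_{\ne}$. For bounded Borel $f$, we have $\mathbb Ee^{m\hat\mu f}\le(\mu e^f)^m$. Consequently, if $0\le f\le1$ and $\varepsilon=\sqrt{2t/m}$,*
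$$\Pr\Big\{|\hat\mu f-\mu f|>\varepsilon\sqrt{\mathrm{Var}_\mu f}+\frac{\varepsilon^2}6\Big\}\le2e^{-t},\qquad \Pr\big\{\hat\mu f<\mu f-\varepsilon\sqrt{\mu f^2}\big\}\le e^{-t}.$$

For $\hat\mu_{\ne}$ the first assertion is Jensen's inequality, since $\hat\mu_{\ne}$ is the average of $\hat\mu_{\rm dis}$ over the weights and over permutations of the sample. The tail bounds are the usual Chernoff bounds.

## C Generalization Analysis

### C.1 Properties of the Modulus

The function $\Omega$ is nondecreasing because $\xi$ is, and subadditive by the triangle inequality. The function $\psi$ is nondecreasing. Definition (1) gives, for $r>0$, $x\ge0$ and $0\le\delta\le1$,
$$\Omega(\delta)^p\le(1+\delta^2/r)\,\psi(r)^p,\qquad\psi(x)^p\le\max\{1,x/r\}\,\psi(r)^p.\tag{4}$$
Since $\Omega(1)^p=\mathbb E[\Lambda^p+(1-\Lambda)^p]\ge2^{1-p}$, we also have
$$\psi(r)^p\ge2^{1-p}\min\{1,r\}.\tag{5}$$
Finally, $\xi(1-u)=1-\xi(u)$ for almost every $u$. Hence $s\mapsto\xi(s)-\xi(s-\delta)$, which vanishes outside $[0,1+\delta]$, is almost everywhere symmetric about $(1+\delta)/2$.

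### C.2 Transport Inequality Proof

#### C.2.1 Bound for Small Changes of Density

**Lemma C.1.** *Let $h$ be Borel with $|h|\le1/3$ and $\mu h=0$. For every $r>0$,*
$$W_p^p\big((1+h)\mu,\mu\big)\le\tfrac13\big(18\Delta\psi(r)\big)^p\big(1+\mu h^2/r\big).$$

*Proof.* Draw $X_0,X_1,X_2,X_3$ independently from $P$. Let $\Gamma:[0,3]\to\mathcal Z$ be the piecewise linear path with $\Gamma(k)=X_k$. It is $\Delta$-Lipschitz. For $k=0,1,2$, let $\beta_k$ be the law of $k+\Lambda$, so that $\mathbb E\,\Gamma_\#\beta_k=\mu$. Define
$$\bar h=\int h\circ\Gamma\,d\beta_0,\qquad v=\int|h\circ\Gamma|\,d\beta_0,$$
$$\gamma=\tfrac13(\beta_0+\beta_1+\beta_2),\qquad\nu=\gamma+(h\circ\Gamma)\beta_0-\bar h\,\beta_2.$$
The measure $\nu$ has mass one, and it is nonnegative because $|h|\le1/3$.

The variable $\bar h$ has mean zero and depends only on $(X_0,X_1)$. The measure $\Gamma_\#\beta_2$ depends only on $(X_2,X_3)$. The last term of $\nu$ therefore vanishes on average, and
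$$\mathbb E\,\Gamma_\#\gamma=\mu,\qquad\mathbb E\,\Gamma_\#\nu=(1+h)\mu.$$
Couple $\nu$ and $\gamma$ by their quantiles, apply $\Gamma$, and average over the path. This gives
$$W_p^p\big((1+h)\mu,\mu\big)\le\Delta^p\,\mathbb E\,W_p^p(\nu,\gamma).\tag{6}$$

The signed measure $\nu-\gamma$ has mass zero and total variation norm at most $v+|\bar h|\le2v$. So the two distribution functions differ by at most $v$. The quantile function of $\gamma$, extended by $0$ on the left and $3$ on the right, is
$$\Xi(u)=\xi(3u)+\xi(3u-1)+\xi(3u-2).$$
Both $\Xi(u)$ and the $u$-quantile of $\nu$ lie in $[\Xi(u-v),\Xi(u+v)]$. Thus
$$W_p(\nu,\gamma)\le\|\Xi(\cdot+v)-\Xi(\cdot-v)\|_{L^p(\mathbb R)}\le3\cdot3^{-1/p}\,\Omega(6v)\le18\cdot3^{-1/p}\,\Omega(v).$$
Insert this in (6), and apply (4) with $\delta=v\le1/3$. Jensen's inequality gives $\mathbb Ev^2\le\mu h^2$, which completes the proof. ∎

#### C.2.2 Bound for General Densities

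Let $w=dQ/d\mu-1$ and $r=H^2(Q,\mu)$. We may assume $r>0$. Split $w=w_1+w_2$, where $w_1=w\mathbf 1\{|w|\le1/6\}$. We use the identity
$$w^2=(\sqrt{1+w}-1)^2(\sqrt{1+w}+1)^2.$$
The last factor is at most $4+2|w|$. This is at most $5$ when $|w|\le1/6$, and at most $26|w|$ otherwise. Hence
$$\mu w_1^2\le5r,\qquad\mu|w_2|\le26r.$$

Put $h=w_1-\mu w_1$ and $Q_0=(1+h)\mu$. Then $|h|\le1/3$ and $\mu h^2\le5r$, so Lemma C.1 gives $W_p(Q_0,\mu)\le36\Delta\psi(r)$.

Since $\mu w=0$, we have $w-h=w_2-\mu w_2$. Therefore $\mathrm{TV}(Q,Q_0)\le\min\{1,26r\}$. Lemma B.2 and (5) give
$$W_p(Q,Q_0)\le\Delta\,26^{1/p}\min\{1,r\}^{1/p}\le2\cdot13^{1/p}\Delta\psi(r)\le26\Delta\psi(r).$$
The triangle inequality and $H^2\le\mathrm{KL}$ prove the upper bounds of Theorem 3.1.

#### C.2.3 Bound from Below

Identify a diameter of $\mathcal Z$ with $[0,1]$, so that distances are multiplied by $\Delta$. Let $P^{(a)}=a\delta_0+(1-a)\delta_1$ and $\mu^{(a)}=\mathrm{Mix}(P^{(a)})$.

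**Lemma C.2.** *Let $0<a\le1/72$, $0<\delta\le1$ and $a'=a(1+4\delta)$. Then*
$$\mathrm{KL}(P^{(a')}\|P^{(a)})\le18a\delta^2,\qquad W_p(\mu^{(a')},\mu^{(a)})\ge\tfrac12\Delta\,[a(1-a)]^{1/p}\,\Omega(\delta).$$

*Proof.* The first bound follows from $\mathrm{KL}\le\chi^2=16a\delta^2/(1-a)$.

We have $\mu^{(a)}=a^2\delta_0+2a(1-a)\beta+(1-a)^2\delta_1$. Its quantile function is $\xi(s_a(u))$, where
$$s_a(u)=\frac{u-a^2}{2a(1-a)}.$$
As $u$ ranges over $(0,1)$, $s_a(u)$ covers $[0,3/2]$. Since $1-a-a'\ge1/2$,
$$a'(1-a')-a(1-a)=4a\delta(1-a-a')\ge2\delta\,a(1-a).$$
So $s_{a'}(u)\le s/(1+2\delta)$ whenever $s=s_a(u)\ge0$.

Put $\varepsilon=\delta/2\le1/2$. For $s\ge(1+\varepsilon)/2$,
$$s-\frac{s}{1+4\varepsilon}\ge\frac{2\varepsilon(1+\varepsilon)}{1+4\varepsilon}\ge\varepsilon.$$
The quantile formula and the symmetry noted in Section C.1 now give
$$\Delta^{-p}W_p^p(\mu^{(a')},\mu^{(a)})\ge2a(1-a)\int_{(1+\varepsilon)/2}^{1+\varepsilon}\big(\xi(s)-\xi(s-\varepsilon)\big)^p\,ds=a(1-a)\,\Omega(\varepsilon)^p.$$
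Finally, $\Omega(\varepsilon)\ge\Omega(\delta)/2$ by subadditivity. ∎

Given $r>0$, take $a=\min\{1,r/\delta^2\}/72$. Then $a(1-a)\ge\min\{1,r/\delta^2\}/74$. Choosing $\delta$ nearly optimal in (1), we obtain two-point distributions $P,P'$ whose Mixup distributions $\mu,\mu'$ satisfy
$$\mathrm{KL}(P'\|P)\le r/4,\qquad W_p(\mu',\mu)>\Delta\psi(r)/150.\tag{7}$$
By data processing, $\mathrm{KL}(\mu'\|\mu)\le2\,\mathrm{KL}(P'\|P)\le r$. Taking $Q=\mu'$ completes the proof of Theorem 3.1. ∎

### C.3 Risk Bound Proof

We first let $\hat\mu$ be $\hat\mu_{\rm dis}$ or $\hat\mu_{\ne}$. Set $r=t/m$ and $A=(62\Delta\psi(r))^p$. Theorem 3.1 and (4) give
$$W_p^p(Q,\mu)\le A+(A/r)\,\mathrm{KL}(Q\|\mu).\tag{8}$$

#### C.3.1 Bound for One Dual Variable

We claim that for every bounded Borel $h$,
$$\Pr\{\hat\mu h^c<\mu h-4A\}\le e^{-3t}.\tag{9}$$
This follows from the duality argument of Bobkov and Götze (1999), which Gao (2023) also uses for W-DRO. Put $\theta=r/A$, and let $Q$ be proportional to $e^{-\theta h^c}\mu$. The definition of $h^c$ and (8) give
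$$\mu h\le Qh^c+W_p^p(Q,\mu)\le Qh^c+A+\theta^{-1}\mathrm{KL}(Q\|\mu)=A-\theta^{-1}\log\mu e^{-\theta h^c}.$$
Thus $\mu e^{\theta(\mu h-h^c)}\le e^r$. By Lemma B.4 and Markov's inequality, the probability in (9) is at most $e^{mr-4m\theta A}=e^{-3t}$.

#### C.3.2 Bound for All Dual Variables

Subtract a constant so that $\mu g=0$. If $\sup g\le0$, then $g=0$ $\mu$-almost everywhere. In that case $\hat\mu g=0$ almost surely, and (2) holds. So assume $\sup g>0$.

Write $\phi_s=(sg)^c$, $F(s)=\hat\mu\phi_s$ and $K=2^p$. The function $F$ is convex with $F(0)=0$, so $F(s)/s$ is nondecreasing. We show that, with probability at least $1-e^{-t}$,
$$F(s)\ge-4KA\quad\text{for all }s>0.\tag{10}$$

The deterministic function $s\mapsto\mu\phi_s$ is continuous, vanishes at zero, and is at least $s\sup g-\Delta^p$. Choose $s_*>0$ with $\mu\phi_{s_*}=4A$. Let $J=\lceil\log_2(3e^t)\rceil$ and $s_j=K^{1-j}s_*$ for $0\le j\le J$. Consider the following events:

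1. $F(s_j)\ge-4A$ for $1\le j\le J$.
2. $\hat\mu[(\phi_{s_*})^c]\ge0$.
3. $\hat\mu(\phi_{s_*}-s_*g)\le8Ae^t$.

Apply (9) to $h=s_jg$ and to $h=\phi_{s_*}$. Apply Markov's inequality to the nonnegative variable in the third event, whose mean is $4A$. For $t\ge2$, the total failure probability is at most
$$(J+1)e^{-3t}+\tfrac12e^{-t}\le(1.45\,t+3.6)e^{-3t}+\tfrac12e^{-t}\le e^{-t}.$$
Assume now that all three events hold.

*Large $s$.* The inequality $\|z-z''\|^p\le K(\|z-z'\|^p+\|z'-z''\|^p)$ implies $K(\phi_{s_*})^c\le\phi_{Ks_*}$. The second event then gives $F(s_0)\ge0$, and so $F(s)\ge0$ for $s\ge s_0$.

*Intermediate $s$.* For $s_j\le s\le s_{j-1}$, the first event gives $F(s)\ge(s/s_j)F(s_j)\ge-4KA$.

*Small $s$.* Since $s_1=s_*$, the first and third events give $s_*\hat\mu g\ge-4A(1+2e^t)$. For $s\le s_J$, using $K^J\ge3e^t$,
$$F(s)\ge s\,\hat\mu g\ge-4AK^{1-J}(1+2e^t)\ge-4KA.$$

This proves (10). By Lemma B.1, (2) holds whenever $\rho^p\ge4KA$. Since $m\ge n/3$, (4) gives
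$$(4KA)^{1/p}\le2\cdot12^{1/p}\cdot62\,\Delta\psi(t/n)\le1488\,\Delta\psi(t/n).$$
Finally, (3), (5) and Lemma B.2 give $W_p(\hat\mu_{\rm all},\hat\mu_{\ne})\le\Delta n^{-1/p}\le2\Delta\psi(t/n)$. The ball of radius $1500\Delta\psi(t/n)$ around $\hat\mu_{\rm all}$ therefore contains the required ball around $\hat\mu_{\ne}$. This proves Theorem 3.2(a).

#### C.3.3 Bound from Below for Any Centre

Take $P,P'$ from (7) with $r=t/n$, so that $2\rho<W_p(\mu,\mu')$. Let $g,g'$ be the potentials of Lemma B.2 for $\mu,\mu'$. Any two measures in a ball of radius $\rho$ are within $2\rho$ of each other. Hence, for every centre $\nu$,
$$D_{\nu,\rho}(g)+D_{\nu,\rho}(g')\le(2\rho)^p<\mu g+\mu'g'.$$
Let $E=\{D_{\hat\mu,\rho}(g)<\mu g\}$. On its complement, $D_{\hat\mu,\rho}(g')<\mu'g'$. Independent randomization does not change the relative entropy between the two experiments, which is at most $t/4$. By Lemma B.3 and $t\ge2$,
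$$\Pr\nolimits_P(E)+\Pr\nolimits_{P'}(E^{\mathsf c})\ge\tfrac12e^{-t/4}>2e^{-t}.$$
So (2) fails for $(P,g)$ or for $(P',g')$. This proves Theorem 3.2(b). ∎

### C.4 Variation Regularization Proof

#### C.4.1 Bound for the Variance

Let $f\in C^1[0,1]$ satisfy $f(0)=0$. By Cauchy–Schwarz,
$$f(\lambda)^2\le\Big(\int_0^\lambda\frac1b\Big)\int f'^2\,d\beta.$$
By symmetry, the first factor has $\beta$-mean $\kappa_\alpha/2$. Thus
$$f(1)^2\le\kappa_\alpha\int f'^2\,d\beta,\qquad\int f^2\,d\beta\le\frac{\kappa_\alpha}2\int f'^2\,d\beta.\tag{11}$$
The second inequality also holds if instead $f(1)=0$. For $\alpha=1$, Wirtinger's inequality improves its constant to $4/\pi^2$.

Put $G_\lambda=g(\lambda Z+(1-\lambda)Z')$ and
$$\mathcal E=\int\mathbb E(\partial_\lambda G_\lambda)^2\,d\beta(\lambda)\le\Delta^2\,\mu\|\nabla g\|_*^2.$$
The first inequality in (11) gives $\mathrm{Var}_P(g)=\frac12\mathbb E(G_1-G_0)^2\le\frac12\kappa_\alpha\mathcal E$.

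For the variance under $\mu$, use the orthogonal Hoeffding decomposition in $L^2(P\otimes P)$:
$$G_\lambda=c_\lambda+S_\lambda(Z)+T_\lambda(Z')+U_\lambda(Z,Z').$$
It commutes with $\partial_\lambda$. Since $G_0$ depends only on $Z'$ and $G_1$ only on $Z$, we have $S_0=U_0=T_1=0$. By orthogonality,
$$\mathrm{Var}_\mu(g)\le\int\mathbb E(G_\lambda-c_0)^2\,d\beta=\int\big[(c_\lambda-c_0)^2+\mathbb ES_\lambda^2+\mathbb ET_\lambda^2+\mathbb EU_\lambda^2\big]\,d\beta.$$
Each of the four components vanishes at an endpoint. Apply the second inequality in (11) to each, and sum using the orthogonality of the derivatives. The result is at most $\frac12\kappa_\alpha\mathcal E$, and at most $4\mathcal E/\pi^2$ when $\alpha=1$.

For sharpness, let $P$ be uniform on the vertices $z_1,\dots,z_N$ of a regular Euclidean simplex with edge length $\Delta$, where $N$ is even. Choose signs $\sigma_i$ with sum zero. Choose $v\in C^1[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. On the edges, define
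$$g(\lambda z_i+(1-\lambda)z_j)=\sigma_iv(\lambda)+\sigma_jv(1-\lambda),\qquad i\ne j.$$
Extend $g$ to be constant on small balls around the vertices and on the cross-sections of thin tubes around the edges, and then apply a smooth cutoff. This gives a $C^1$ function whose gradient on each edge is tangent to that edge. As $N\to\infty$,
$$\mathrm{Var}_\mu(g)\to2\int_0^1v^2,\qquad\mu\|\nabla g\|^2\to\frac2{\Delta^2}\int_0^1v'^2.$$
Letting $v$ approach $\sin(\pi\lambda/2)$ in $H^1(0,1)$ gives the ratio $4\Delta^2/\pi^2$. This proves Theorem 3.6(a).

#### C.4.2 Bound for the Generalization Gap

We use an empirical Bernstein argument in the spirit of Maurer and Pontil (2009). Scale so that $M=1$, and allow any mixing law for the moment. Put
$$\varepsilon=\sqrt{2t/m},\qquad\sigma^2=\mathrm{Var}_\mu(g),\qquad\hat\sigma^2=\mathrm{Var}_{\hat\mu_{\ne}}(g),\qquad e_n=|\hat\mu_{\ne}g-\mu g|.$$
Apply the first tail bound of Lemma B.4 to $g$ and the second to $(g-\mu g)^2$. With probability at least $1-3e^{-t}$,
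$$e_n\le\varepsilon\sigma+\varepsilon^2/6,\qquad\sigma^2-\varepsilon\sigma\le\hat\sigma^2+e_n^2.$$
The second inequality implies $\sigma\le\varepsilon+\hat\sigma+e_n$. If $\varepsilon\le1/2$, substitution in the first gives $e_n\le2\varepsilon\hat\sigma+4\varepsilon^2$. If $\varepsilon>1/2$, the same bound holds because $e_n\le1$.

By (3), $\hat\sigma^2\le2\,\mathrm{Var}_{\hat\mu_{\rm all}}(g)$ and $|\hat\mu_{\rm all}g-\hat\mu_{\ne}g|\le1/n$. Since $\varepsilon^2\le6t/n$,
$$|\mu g-\hat\mu_{\rm all}g|\le\sqrt{48\,t\,\mathrm{Var}_{\hat\mu_{\rm all}}(g)/n}+25t/n.\tag{12}$$
The case of no mixing gives (12) for the pair $(P,P_n)$, again with probability at least $1-3e^{-t}$. Part (a), applied to $P_n$, bounds both empirical variances by $\frac12\kappa_\alpha\Delta^2V_n(g)^2$. As $\sqrt{24}<5$, Theorem 3.6(b) follows.

#### C.4.3 Failure Under Strong Mixing

Let $P$ be uniform on the endpoints $z_0,z_1$ of a diameter. Choose an affine function $L$ with $L(z_0)=0$, $L(z_1)=1$ and $\|\nabla L\|_*=1/\Delta$.

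Fix $0<\eta<1/2$. For $\alpha\ge2$ we have $\int_0^\eta1/b=\infty$. So there is a continuous $w:\mathbb R\to[0,1]$, compactly supported in $(0,\eta)$, with $I=\int w/b\ge1/\eta$. Define
$$\varphi(\lambda)=I^{-1}\int_\lambda^\infty w/b,\qquad g=\varphi\circ L,$$
where $w/b$ is zero outside the support of $w$. Then $g$ is $C^1$ and takes values in $[0,1]$. It equals $1$ near $z_0$ and $0$ near $z_1$. Moreover,
$$V_n(g)^2\le\Delta^{-2}\int\varphi'^2\,d\beta\le\Delta^{-2}I^{-1}\le\eta/\Delta^2.$$
Choose $\eta$ so small that $\rho_n\sqrt\eta/\Delta\le1/n$ and $\beta([0,\eta])\le1/n$, and call the resulting loss $g_n$. With $\hat a=P_n(\{z_0\})$,
$$Pg_n-P_ng_n=\tfrac12-\hat a,\qquad\mu g_n-\hat\mu_{\rm all}g_n\ge\big(\tfrac12-\hat a\big)\big(\tfrac12+\hat a\big)-\tfrac1n.$$
Now $2\sqrt n(\frac12-\hat a)$ converges in law to a standard normal variable. The probability that both gaps exceed $1/(4\sqrt n)$ therefore tends to $\Pr\{N(0,1)>1/2\}>0.3$. This proves Theorem 3.6(c). ∎

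## D Additional Details for Beta Mixing

We prove Corollary 3.3. Constants here depend only on $p$ and $\alpha$. For $0<u\le3/4$,
$$\xi(u)\asymp u^{1/\alpha},\qquad\xi'(u)=1/b(\xi(u))\asymp u^{1/\alpha-1}.$$
Let $\delta\le1/8$. By symmetry, $\Omega(\delta)^p$ is twice the integral in (1) over $[-\delta,(1-\delta)/2]$. Splitting this interval at $\delta$ gives
$$\Omega(\delta)^p\asymp\delta^{1+p/\alpha}+\delta^p\int_\delta^{1/2}u^{p(1/\alpha-1)}\,du.$$
The exponent in the integral exceeds $-1$ exactly when $\alpha<q$. Since $\Omega\asymp1$ on $[1/8,1]$, we obtain for all $0<\delta\le1$
$$\Omega(\delta)\asymp\begin{cases}\delta,&\alpha<q,\\ \delta\log^{1/p}(e/\delta),&\alpha=q,\\ \delta^{1/p+1/\alpha},&\alpha>q.\end{cases}$$

Because $\Omega$ is nondecreasing, $\psi(r)=r^{1/p}\sup_{\sqrt r\le\delta\le1}\delta^{-2/p}\Omega(\delta)$ for $0<r\le1$. If $\min\{1,1/p+1/\alpha\}>2/p$, this supremum is of order one. Otherwise it is attained, up to constants, at $\delta=\sqrt r$. This gives the stated rates.

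Now take $p=2$. If $\alpha<2$, then $\|\xi'\|_{L^2}^2=\kappa_\alpha$. Hence $\Omega(\delta)\le\delta\sqrt{\kappa_\alpha}$ and $\psi(r)\le\sqrt{\kappa_\alpha r}$ for all $r$, and Theorem 3.1 gives (T).

If $\alpha\ge2$, fix $a=1/72$ in Lemma C.2 and let $\delta\to0$. Then $\mathrm{KL}(\mu^{(a')}\|\mu^{(a)})\le\delta^2/2$, while
$$W_2(\mu^{(a')},\mu^{(a)})/\delta\gtrsim\Delta\,\Omega(\delta)/\delta\to\infty.$$
So $\mu^{(a)}$ satisfies (T) with no finite constant. ∎
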